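# Subtrajectory Clustering in Near-Linear Time with a Logarithmic Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study subtrajectory clustering in the model of Agarwal, Fox, Munagala, Nath, Pan, and Taylor (PODS 2018). A clustering pays for each representative curve, or *pathlet*, for the discrete Fréchet distance from each subtrajectory to its pathlet, and for the points it leaves uncovered. For $n$ trajectories with $m$ points in total, each $\kappa$-packed for a constant $\kappa$, they gave an $O(\log^2 m)$-approximation algorithm running in $\tilde O(m^2)$ time.

We improve both bounds. Under the same assumptions, we give a randomized $O(\log n)$-approximation algorithm running in $\tilde O(m)$ expected time. We also obtain the ratio $O(\log n)$ in $\tilde O(m^2)$ time for arbitrary trajectories in any metric space.

**Keywords:** subtrajectory clustering; Fréchet distance; packed curves; approximation algorithms

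## 1 INTRODUCTION

Moving objects with different origins and destinations often travel long stretches along the same route. Subtrajectory clustering looks for these stretches. It cuts pieces out of the trajectories, groups similar pieces, and summarizes each group by one curve. The cutting and grouping must be done together, since a piece is worth cutting out only if other trajectories contain something like it.

Agarwal *et al.* [1] formalized this task with an objective in the style of facility location and showed that minimizing it is NP-hard. Their main theorem [1, Theorem 5.11] concerns $n$ planar trajectories with $m$ points in total, each $\kappa$-packed for a constant $\kappa$. It gives an $O(\log^2 m)$-approximation in $\tilde O(m^2)$ time. As in their paper, $\tilde O$ suppresses factors polylogarithmic in $m$ and in the spread $\sigma$ of the points. They also obtain the ratio $O(\log m)$ with a larger polynomial running time.

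Packedness makes it cheap to compare two trajectories, but it does not limit how many trajectories pass through one place. There can be quadratically many similar pairs, so a subquadratic algorithm cannot list them. The ratio also leaves room for improvement, since it grows when the same trajectories are sampled more densely.

### 1.1 Our Contributions

**Algorithms.** Our main result (Theorem 5.5) is an $O(\log n)$-approximation in $\tilde O(m)$ expected time for $\kappa$-packed trajectories in $\mathbb R^d$, where $\kappa$ and $d$ are constants. The time is optimal up to the factors hidden by $\tilde O$, and the ratio does not depend on the lengths of the trajectories. For general $\kappa$, the ratio is $O(\kappa\log n)$ and the time is $\tilde O(\kappa^2m)$.

Our second result (Theorem 5.1) is an $O(\log n)$-approximation in $O(m^2\operatorname{polylog} m)$ time in any metric space, with no assumption on packedness or spread. Unlike the algorithm of [1], both algorithms are randomized. They achieve their ratios with high probability.

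**Techniques.** In Section 3 we reduce the problem to building a *catalog*, in which candidate pathlets point to lists of nearby subtrajectories. Many candidates may share a list. If the lists are accurate up to a factor $\alpha$ in distance, we obtain the ratio $O(\alpha+\log n)$ in time near-linear in the size of the catalog. The two losses add because rounding loses its logarithm only on the number of pathlets. We can therefore afford $\alpha=\Theta(\log n)$.

In Section 4 we use this slack to group the prefixes of packed curves by Fréchet distance in near-linear time. We use a trie in which a curve may enter several branches. The main difficulty is to advance along all the curves without knowing how any two of them should be aligned.

In Section 5 we build the catalogs. Every pathlet is cut into just two candidates, at a point that works for all distance scales at once.

### 1.2 Prior Work

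To our knowledge, the bounds of [1] have remained the best for this objective. We reuse their set system and their observation that a pathlet can be replaced by its closest assigned subtrajectory. The closest later work is by van der Hoog, Ost, Rotenberg, and Rutschmann [12]. They approximate the trade-off between the length and cardinality of a single cluster in $O(m^2\log^4m)$ time and evaluate the resulting greedy clusterings experimentally. Our quadratic-size catalog adapts their prefix and suffix candidates and their dynamic program.

Buchin *et al.* [5] introduced the problem of finding one large cluster, and Gudmundsson *et al.* [10] approximate it in near-linear time when the entire input is one packed curve. That assumption is stronger than ours, since $n$ trajectories along one road have joint packedness $\Omega(n)$. Another line of work [3, 4, 7, 11] covers a curve by few centers of bounded complexity within a prescribed radius, and gives bicriteria guarantees for that different objective. Near-linear time has recently been reached for clustering whole curves around centers of constant complexity [9], and time $O(m^{1+\varepsilon})$ for approximating the distance between two arbitrary curves within a constant factor [13].

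Several of our tools are known. Lemma 4.1 is a weighted form of the overlapping cuts that Indyk [14, 15] introduced for near-neighbor search in $\ell_\infty$ and in product metrics. Confining the logarithmic loss to the facilities goes back to Lin and Vitter [17]. Our multi-cover procedure follows fast multiplicative-weights algorithms for covering and facility location [2, 6, 19], and it uses the sampling estimator of Karp, Luby, and Madras [16]. Packed curves, and their analysis through greedy simplification, are due to Driemel, Har-Peled, and Wenk [8].

## 2 THE CLUSTERING MODEL

A *trajectory* $T$ is a nonempty finite sequence of points. In $\mathbb R^d$ we also view it as a polygonal curve. We write $T(i)$ for its $i$th point and $T[i,j]$ for the *subtrajectory* from index $i$ to index $j$. The input $\mathcal T$ consists of $n$ trajectories. Their points, assumed distinct as in [1], form a set $\mathbb X$ of size $m$. The *spread* $\sigma$ is the diameter of $\mathbb X$ divided by its closest-pair distance.

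Let $\mathcal B(p,t)$ be the closed ball of radius $t$ around $p$. A curve is *$\kappa$-packed* if its length inside every ball $\mathcal B(p,t)$, counted with multiplicity, is at most $\kappa t$. We assume that $\kappa\ge1$ and that $d$ is constant.

A *coupling* of sequences $P$ and $S$ is a sequence of index pairs from $(1,1)$ to $(|P|,|S|)$ in which each step increases one or both indices by one. Its *width* is the largest distance between paired points. The discrete Fréchet distance $\mathsf{fr}(P,S)$ is the least width of a coupling. It satisfies the triangle inequality.

A *clustering* consists of a multiset $\mathcal P$ of arbitrary point sequences, called *pathlets*, and a set $\mathcal T(P)$ of subtrajectories for each $P\in\mathcal P$. The set $\mathcal T(P)$ has at most one member from each trajectory. Subtrajectories assigned to different pathlets may overlap. Let $\tau(T)$ be the fraction of the points of $T$ that lie in no assigned subtrajectory. Given $c_1,c_2,c_3\ge0$, the cost of the clustering is

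$$c_1|\mathcal P|+c_2\sum_{T\in\mathcal T}\tau(T)+c_3\sum_{P\in\mathcal P}\sum_{S\in\mathcal T(P)}\mathsf{fr}(S,P).$$

Let $\mathrm{OPT}$ be the infimum of this cost. Our output pathlets are subtrajectories, and every subtrajectory is reported by its end indices. We work on a real RAM with floors and random numbers. We write $\log$ for the base-2 logarithm.

**Normalization.** The problem is immediate if some $c_i$ is zero. Otherwise we rescale costs and distances so that $c_1=c_3=1$. Leaving a point $p\in T$ uncovered then costs $g(p)=c_2/|T|>0$.

If $nc_2\le1$, the empty clustering is optimal, so assume $nc_2>1$. The *trivial clustering* makes each trajectory its own pathlet and costs $n$. Hence

$$1\le\mathrm{OPT}\le n. \tag{1}$$

By (1), we may also assume $n\ge4$.

## 3 CLUSTERING FROM A CATALOG

The results of this section hold in any metric space. Define the set of *scales*
$$R=\{2^i/n: 0\le i\le\lceil\log n\rceil+1\}.$$

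An *$\alpha$-catalog* consists of a collection $\mathbb C$ of subtrajectories, called *candidates*, and a collection of lists of subtrajectories. Each list has a scale. For each $P\in\mathbb C$ and $r\in R$, there is a pointer to a list $L(P,r)$ of scale $r$. We require two properties.

- **(C1)** Every $S\in L(P,r)$ satisfies $\mathsf{fr}(S,P)\le\alpha r$.
- **(C2)** For every subtrajectory $Q$, there are $P^-,P^+\in\mathbb C$ such that the following holds for all $r\in R$. If a subtrajectory $S$ of $T$ has $\mathsf{fr}(S,Q)\le r$, then $S\subseteq Y^-\cup Y^+$ for some subtrajectories $Y^-\in L(P^-,r)$ and $Y^+\in L(P^+,r)$ of $T$.

The *size* $Z$ of the catalog is the number of pointers plus the number of list entries. A shared list is counted once. In this section, $\tilde O$ also suppresses powers of $\log Z$.

### 3.1 From catalogs to set cover

A *star* at $P\in\mathbb C$ is a set of pairs $(S,r)$ with $S\in L(P,r)$, containing at most one pair for each trajectory. It covers the points of these subtrajectories. Its *price* is $1$ plus the sum of the scales of its pairs. A *singleton* covers one point $p$ at price $g(p)$.

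**Lemma 3.1.** *The set $\mathbb X$ has a cover by stars and singletons of total price at most $8\,\mathrm{OPT}$.*

*Proof.* Take any clustering. We may assume that every $\mathcal T(P)$ is nonempty. We may also assume that every assigned distance is at most $1$, since a subtrajectory can become its own pathlet at cost $1$. Cover the uncovered points by singletons.

For a pathlet $P$, let $Q\in\mathcal T(P)$ be closest to $P$. Each $S\in\mathcal T(P)$ has $\mathsf{fr}(S,Q)\le2\,\mathsf{fr}(S,P)\le2$. The smallest scale $r_S\ge\mathsf{fr}(S,Q)$ therefore exists, and $r_S\le1/n+4\,\mathsf{fr}(S,P)$. Applying (C2) to $Q$ gives two stars that together cover all members of $\mathcal T(P)$. Since $|\mathcal T(P)|\le n$, their total price is

$$2\Big(1+\sum_Sr_S\Big)\le4+8\sum_S\mathsf{fr}(S,P).$$

Thus the cheapest cover has price at most eight times the cost of any clustering. ∎

### 3.2 Greedy multi-cover

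Let $K=\lceil\log m\rceil$. We *buy* stars and singletons, possibly repeatedly, until every point has been covered $K$ times. A point covered $k$ times so far has weight $w(p)=2^{-k}$ if $k<K$, and weight $0$ otherwise. The weight of a subtrajectory or star is the total weight of its points.

For each list entry $S$, we maintain an estimate $\tilde w(S)$ that never increases and satisfies $w(S)\le\tilde w(S)\le2w(S)$.

The algorithm runs in phases, each with a parameter $\lambda$. The *value* of an entry $S$ in a list of scale $r$ is $\lambda\tilde w(S)$ if this number is at least $r$, and is $0$ otherwise. Let $\operatorname{val}(L,T)$ be the largest value of an entry of $L$ lying on $T$, or $0$ if there is none. Put

$$V(P)=\sum_{T\in\mathcal T}\max_{r\in R}\operatorname{val}(L(P,r),T).$$

The *best star* at $P$ takes one maximizing pair for each $T$ whose maximum is positive.

We use a randomized test that always rejects $P$ if $V(P)=0$. A call to the test is *correct* unless it accepts with $V(P)<1$ or rejects with $V(P)\ge4$. A phase has two steps.

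1. For each point $p$, buy its singleton while $\lambda w(p)\ge g(p)$.
2. For each candidate $P$, buy the current best star at $P$ while the test accepts $P$.

We begin with $\lambda=1/m$ and double $\lambda$ after each phase. We stop after the first phase with $\lambda\ge32n2^K$, so there are $O(K)$ phases.

**Lemma 3.2.** *If all tests are correct, every point is covered at least $K$ times, and the total price paid is $O(K\cdot\mathrm{OPT})$.*

*Proof.* Weights and values do not increase within a phase. At its end, therefore, $\lambda w(p)<g(p)$ for all $p$ and $V(P)<4$ for all $P$. For an entry $S$ of scale $r$, the number $\lambda w(S)$ is at most $r$ plus the value of the entry. Every star $H$ at $P$ thus satisfies

$$\lambda w(H)\le V(P)+\sum_{(S,r)\in H}r\le4\operatorname{price}(H).$$

Summing over the cover of Lemma 3.1 shows that each phase ends with

$$\lambda w(\mathbb X)\le32\,\mathrm{OPT}. \tag{2}$$

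After the last phase, (1) and (2) give $w(\mathbb X)\le2^{-K}$. A positive weight is at least $2^{1-K}$, so all weights are zero.

When a star $H$ at $P$ is bought, we have $V(P)\ge1$, and the scale of each pair is at most its value. Hence
$$\operatorname{price}(H)\le2V(P)\le4\lambda w(H).$$
A bought singleton also has price at most $4\lambda$ times its weight. Each purchase removes at least half the weight of the points it covers. A phase therefore pays at most $8\lambda w(\mathbb X)$, with the weight measured at its start.

At the start of the first phase, $\lambda w(\mathbb X)=1\le\mathrm{OPT}$. At the start of any later phase, $\lambda w(\mathbb X)\le64\,\mathrm{OPT}$ by (2). So each phase pays $O(\mathrm{OPT})$. ∎

### 3.3 Data structure

We cannot afford to scan a list once for every candidate that points to it. Instead, we maintain sums for each list and estimate $V(P)$ by sampling.

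**Lemma 3.3.** *The greedy multi-cover can be run in $\tilde O(m+Z)$ time so that all tests are correct with probability at least $3/4$. The bought stars contain at most $mK$ pairs in total.*

*Proof.* **Maintaining values.** Build a balanced binary tree over each trajectory. Each tree node stores the weight of its points and a *rounded weight*, obtained by rounding up to a power of two and leaving zero unchanged. An entry $S$ is the disjoint union of $O(\log m)$ tree nodes. Let $\tilde w(S)$ be the sum of their rounded weights.

Each tree node records the entries that use it and updates them when its rounded weight changes. Positive weights lie in $[2^{1-K},m]$, so this happens $O(\log m)$ times per node. There are $O(Z\log^2m)$ entry updates overall.

For each list $L$ and each trajectory $T$ occurring in it, a heap maintains $\operatorname{val}(L,T)$. For each $L$, a search tree with subtree sums stores the trajectories with $\operatorname{val}(L,T)>0$. It supports updates, lookups, and sampling in proportion to value in logarithmic time. We rebuild the heaps and search trees at the start of each phase. All of this takes $\tilde O(m+Z)$ time.

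**Buying.** We find the best star at $P$ by traversing the search trees of its $|R|$ lists. This takes $\tilde O(1)$ time per pair in the star. One more search tree per trajectory reports the points of positive weight in a subtrajectory, and we update only those points.

Each point is updated at most $K$ times. Every bought singleton, and every pair of a bought star, contains a point of positive weight. There are thus at most $mK$ such singletons and pairs. Bought stars are nonempty, so buying takes $\tilde O(m)$ time in addition to the entry updates above.

**Testing.** From the stored sums, compute
$$U=\sum_r\sum_T\operatorname{val}(L(P,r),T).$$
Reject if $U=0$. Otherwise, draw a pair $(r,T)$ with probability $\operatorname{val}(L(P,r),T)/U$. Call the draw a *hit* if $r$ is the smallest scale maximizing $\operatorname{val}(L(P,r),T)$ for this $T$. Checking this takes $|R|$ lookups.

The probability of a hit is $V(P)/U\ge1/|R|$. By Chernoff's bound, $O(|R|\log(m+Z))$ fresh draws estimate $V(P)$ within a factor of two, except with probability $(m+Z)^{-\beta}$ for any desired constant $\beta$. Accept if the estimate is at least $2$.

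There is one rejection per candidate per phase, and there are at most $mK$ acceptances. The time bound follows, and a union bound over these $O(K(m+Z))$ tests gives the success probability. ∎

### 3.4 Rounding

Call a point *light* if its singleton was bought at least $K/2$ times, and *heavy* otherwise. Keep each bought star independently with probability

$$q=\min\{1,\,96\ln n/K\}.$$

For each kept star, open one copy of its candidate as a pathlet.

For each trajectory $T$, consider the pairs $(S,r)$ on $T$ in the kept stars. Choose a subset of these pairs that covers the heavy points of $T$ and has the least sum of scales. This is weighted interval covering, which the standard sweep solves in near-linear time. Assign each chosen subtrajectory to the pathlet of its star. If no such subset exists, make $T$ its own pathlet.

The result is a valid clustering, because a star has at most one pair on each trajectory. By (C1), its cost is at most the computable quantity

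$$\Phi=|\mathcal P|+\sum_{p\text{ light}}g(p)+\alpha\sum_{(S,r)\text{ chosen}}r.$$

The next proof shows that only $O(n)$ covering conditions matter for each trajectory, however many points it has.

**Lemma 3.4.** *If all tests were correct, then $\mathbb E[\Phi]=O(\alpha+\log n)\cdot\mathrm{OPT}$.*

*Proof.* Let $\Pi=O(K\cdot\mathrm{OPT})$ be the total price paid, and let $F$ be the number of bought stars. Every star has price at least $1$, so $F\le\Pi=O(Kn)$.

Fix $T$. At most $F$ bought pairs lie on $T$. For each pair, put a token on the edge just before its subtrajectory and on the edge just after it, when these edges exist. Scan $T$ and divide it into runs. Cut at an edge whenever including that edge would put more than $K/4$ tokens inside the current run.

Each cut edge and the run before it together hold more than $K/4$ tokens. There are therefore at most $1+8F/K=O(n)$ runs.

A heavy point lies in more than $K/2$ bought pairs. A pair that contains the point but not its whole run has a token inside the run. Thus a run containing a heavy point is entirely contained in more than $K/4$ pairs. These pairs come from different purchases, so they are kept independently.

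If $q<1$, Chernoff's bound shows that fewer than $qK/8$ of them are kept with probability at most $e^{-qK/32}=n^{-3}$. If $q=1$, this cannot happen. Call $T$ *bad* if it happens for some run of $T$ containing a heavy point. The expected number of bad trajectories is $O(1/n)$.

Suppose $T$ is not bad. Giving weight $8/(qK)$ to each kept pair on $T$ yields a fractional cover of its heavy points. Point–interval incidence matrices are totally unimodular [18], so the interval covering linear program has an integral optimum. The sum of the chosen scales on $T$ is therefore at most $8/(qK)$ times the sum of the kept scales on $T$. Over all such trajectories, this has expectation at most $8\Pi/K$.

A bad trajectory either opens one pathlet or chooses pairs of scale at most $4$ each. Its number of chosen pairs is at most the number $F'$ of kept stars. The event that $T$ is bad is decreasing in the set of kept stars, so conditioning on it cannot raise the probability that any given star is kept. Hence $\mathbb E[F'\mid T\text{ is bad}]\le qF$. Bad trajectories thus contribute, in expectation,
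$$O\big((1+\alpha qF)/n\big)=O\big(1+\alpha\,\mathrm{OPT}\cdot(\log n)/n\big).$$

Finally, $\mathbb E[F']=qF=O(\log n)\cdot\mathrm{OPT}$, and the light points cost at most $2\Pi/K$. Adding these bounds proves the lemma. ∎

### 3.5 Analysis

By Lemmas 3.3 and 3.4 and Markov's inequality, one execution has $\Phi=O(\alpha+\log n)\cdot\mathrm{OPT}$ with probability at least $1/2$. We make $\lceil\log m\rceil$ independent executions and return the clustering with the smallest $\Phi$. This proves the following.

**Theorem 3.5.** *Given an $\alpha$-catalog of size $Z$, one can compute a clustering in $(m+Z)\operatorname{polylog}(m+Z)$ time whose cost is $O(\alpha+\log n)\cdot\mathrm{OPT}$ with probability at least $1-1/m$.*

## 4 GROUPING PREFIXES

In this section, distances, lengths, and balls are taken in the maximum norm. We are given $\delta>0$, $\varepsilon\in(0,1]$, and $N$ sequences, called *windows*, with $M$ points in total. Each window is $\kappa$-packed and starts in a common ball $\mathcal B(o_0,2\delta)$. For each prefix of a window, we want a list that accounts for all prefixes within Fréchet distance $\delta$ of it.

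Give each window $W$ the weight $\omega(W)=1+N|W|/M$. Every weight is at least $1$, and the total is at most $\Omega=4N$. Set

$$J=\lceil\varepsilon^{-1}\log\log\Omega\rceil,\qquad h=4(J+1),\qquad s=\lceil18\kappa\rceil+1,\qquad A=4hs\delta.$$

### 4.1 Splitting a weighted set

The following lemma is Indyk's cutting argument [14, 15], in the form that we need.

**Lemma 4.1.** *Let $C$ be a nonempty set of windows, let $\varphi:C\to\mathbb R$, and let $\gamma>0$. There are nonempty, possibly overlapping parts $C_1,C_2,\ldots\subseteq C$ such that:*

1. *each $W\in C$ has a designated part containing every $W'\in C$ with $|\varphi(W)-\varphi(W')|\le\gamma$;*
2. *the values of $\varphi$ within a part differ by at most $h\gamma$;*
3. *$\sum_i\omega(C_i)^{1+\varepsilon}\le\omega(C)^{1+\varepsilon}$.*

*The parts and designations can be computed in $O(h|C|\log(2N)+\sum_i|C_i|)$ time.*

*Proof.* We use induction on $|C|$. In place of property 1, we show that every subset whose values span at most $2\gamma$ lies in some part. If the values on $C$ span at most $h\gamma$, return $C$ itself.

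Otherwise, the sets $\{\varphi<\min\varphi+h\gamma/2\}$ and $\{\varphi>\max\varphi-h\gamma/2\}$ are disjoint. By symmetry, assume that the first has at most half the weight. For $1\le k\le J+1$, let
$$E_k=\{\varphi<\min\varphi+2k\gamma\},\qquad x_k=\omega(E_k)/\omega(C).$$
Then $1/\Omega\le x_1\le\dots\le x_{J+1}\le1/2$.

Some $k\le J$ satisfies $x_{k+1}^{1+\varepsilon}\le x_k$. Otherwise, using $1+\varepsilon\ge2^\varepsilon$, we would have
$$1\le\log(1/x_{J+1})<(1+\varepsilon)^{-J}\log\Omega\le1.$$

Output $E_{k+1}$, which satisfies property 2, and recurse on $C\setminus E_k$. A subset of span at most $2\gamma$ either avoids $E_k$ or lies in $E_{k+1}$. Property 3 follows from
$$x_{k+1}^{1+\varepsilon}+(1-x_k)^{1+\varepsilon}\le x_k+(1-x_k)=1.$$

All sets involved are contiguous in sorted order. After sorting and computing prefix sums, each of the at most $|C|$ cuts takes $O(h)$ binary searches. Designated parts are found by scanning the output. ∎

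We call this operation *splitting $C$ by $\varphi$ with step $\gamma$*.

### 4.2 The trie

A trie node consists of a set $C$ of windows, a center $o$, and a *cursor* index $u(W)$ for each $W\in C$. The root has all the windows, center $o_0$, and all cursors equal to $1$.

At a given node, define the *exit index*
$$e(W,t)=\min\{j\ge u(W):\|W(j)-o\|>t\},$$
and let it be $|W|+1$ if there is no such $j$. Call $W$ *live* if $e(W,3A)\le|W|$. Only live windows pass to the children.

We would like to advance each cursor to its exit from a common ball. However, one window may barely leave the ball while a nearby window stays inside and leaves much later. We therefore look for a radius at which the exit is stable.

Let $t_i=2A+(4i-2)h\delta$ for $1\le i\le s$. The intervals $[t_i-2h\delta,t_i+2h\delta]$ tile $[2A,3A]$. For a live window $W$ and an integer $0\le k\le2h$, put

$$X_i(W,k)=W\big[e(W,t_i-k\delta),\ e(W,t_i+k\delta)\big].$$

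These subcurves grow with $k$, and $X_i(W,0)$ is a single point $x_i(W)$. We measure stability by

$$\psi_i(W)=\max\big\{k\in\{0,\dots,2h\}:\operatorname{diam}X_i(W,k)\le A/6+2(2h-k)\delta\big\}.$$

**Lemma 4.2.** *Every live window $W$ has an index $i$ with $\psi_i(W)=2h$.*

*Proof.* The $s$ subcurves $X_i(W,2h)$ are edge-disjoint parts of $W[u(W),e(W,3A)]$. All edges of this curve, except possibly its last, lie in $\mathcal B(o,3A)$. Hence some $s-1$ of the subcurves have total length at most $3\kappa A$. One of them has length, and therefore diameter, at most $3\kappa A/(s-1)\le A/6$. ∎

The children of a node are constructed in two stages.

**Agreeing on a radius.** Split the live windows by $\psi_1$ with step $1$. Split each resulting part by $\psi_2$ with step $1$, and continue through $\psi_s$. In each final part, choose any member and an index $i$ given for it by Lemma 4.2. Every member $W$ of the part then has $\psi_i(W)\ge h$. Since $s\ge19$, it follows that

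$$\operatorname{diam}X_i(W,h)\le A/6+2h\delta\le A/4. \tag{3}$$

**Agreeing on an exit point.** Fix such a part and its index $i$. For each coordinate $l\in\{1,\dots,d\}$, define

$$\chi_l(W)=\min\{p_l+ks\delta:\ k\in\{0,\dots,h\},\ p\text{ a point of the sequence }X_i(W,k)\}.$$

Split the part successively by $\chi_1,\dots,\chi_d$, each with step $(s+1)\delta$. Every resulting part becomes a child. Its cursors are $e(W,t_i)$, and its center is $x_i(W_0)$ for an arbitrary member $W_0$.

**Routes and lists.** The *route* of $W$ starts at the root and follows the designated part of $W$ in every split. It ends at a node where $W$ is not live. The *home* of a prefix $W[1,b]$ is the first node on this route with $b<e(W,4A)$. The last node of the route satisfies this condition.

The *list* of a node contains the prefix $W'[1,e(W',5A)-1]$ for every $W'\in C$.

### 4.3 Analysis

**Correctness.** We first show that everything in the list at a prefix's home is close to that prefix.

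**Lemma 4.3.** *(i) If a child with center $o'$ is constructed using index $i$, then $X_i(W,h)\subseteq\mathcal B(o',A)$ for each of its members $W$.*

*(ii) Every member of the list at the home of a prefix $P$ is within Fréchet distance $10A$ of $P$.*

*Proof.* By (3), we have $x_i(W)_l-A/4\le\chi_l(W)\le x_i(W)_l$. Within a child, the values of $\chi_l$ differ by at most $h(s+1)\delta=A/4+h\delta$. Thus $\|x_i(W)-o'\|\le A/2+h\delta$. Applying (3) again places $X_i(W,h)$ within distance $3A/4+h\delta\le A$ of $o'$, which proves (i).

In particular, at every node all cursor points lie within $A$ of the center. Since $t_i>A$, cursors advance strictly, and the trie is finite.

We next show that any two windows $W,W'$ at a node satisfy
$$\mathsf{fr}\big(W[1,u(W)],\,W'[1,u(W')]\big)\le6A.$$
This holds at the root. For a child with cursors $u'$, extend the parent's coupling arbitrarily to $(u'(W)-1,u'(W')-1)$. The extension uses only points of $\mathcal B(o,3A)$. Then step to $(u'(W),u'(W'))$, whose points are at distance at most $2A$ by (i).

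At the home of $P=W[1,b]$, we have $u(W)\le b$. This is clear at the root, and otherwise follows because $b\ge e(W,4A)$ held at the parent. From the cursors onward, $P$ and every member of the list stay in $\mathcal B(o,5A)$. Extending the coupling above arbitrarily proves (ii). ∎

The next lemma shows that no close prefix is lost.

**Lemma 4.4.** *If $\mathsf{fr}(W[1,b],W'[1,b'])\le\delta$, then the list at the home of $W[1,b]$ contains a prefix of $W'$ with at least $b'$ points.*

*Proof.* Fix a coupling $\Gamma$ of the two prefixes with width at most $\delta$. Call a node *aligned* if it contains $W$ and $W'$, and $\Gamma$ has a pair $(j_0,j_0')$ such that

$$u(W)\le j_0<e(W,A),\qquad u(W')\le j_0'<e(W',A).$$

The root is aligned, using the pair $(1,1)$. Consider an aligned node on the route of $W$ with $b\ge e(W,4A)$. We show that the next node on the route is aligned.

The index $e(W,4A)>j_0$ is paired with an index in $[j_0',b']$, whose point is farther than $4A-\delta\ge3A$ from $o$. Hence $e(W,3A)\le b$ and $e(W',3A)\le b'$. Both windows are live, and all exit indices used below occur in $\Gamma$.

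*Step 1: the exits correspond.* Let $2A+\delta\le t\le3A-\delta$, and let $(j,j')$ be the first pair of $\Gamma$ with $j'=e(W',t)$. We claim that

$$e(W,t-\delta)\le j\le e(W,t+\delta). \tag{4}$$

This pair comes after $(j_0,j_0')$, so $j\ge u(W)$. Also $\|W(j)-o\|>t-\delta$, which gives the first inequality.

For the second, take an index $f$ with $u(W)\le f<j$. If $f\le j_0$, then $W(f)\in\mathcal B(o,A)$. Otherwise $f$ is paired with an index in $[j_0',j'-1]$, so $W(f)\in\mathcal B(o,t+\delta)$. This proves (4). The same argument applies with the two windows exchanged.

The first partner of an index is a monotone function of that index. So (4) implies, for all $i$ and $0\le k<2h$:

$(*)$ Every point of $X_i(W',k)$ is within $\delta$ of a point of $X_i(W,k+1)$, and likewise with $W$ and $W'$ exchanged.

*Step 2: the windows stay together.* If $\psi_i(W)=k\ge1$, then $(*)$ gives
$$\operatorname{diam}X_i(W',k-1)\le\operatorname{diam}X_i(W,k)+2\delta,$$
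so $\psi_i(W')\ge k-1$. By symmetry, $|\psi_i(W)-\psi_i(W')|\le1$ for all $i$. Thus $W'$ belongs to the designated part of $W$ throughout the first stage.

Let $i$ be the index chosen for the resulting part. By (3) and $hs\delta=A/4$, no term with $k=h$ in the definition of $\chi_l(W)$ is smaller than the term with $k=0$. The minimum is therefore attained with some $k<h$. Applying $(*)$ to the minimizing point gives
$$\chi_l(W')\le\chi_l(W)+(s+1)\delta.$$
The symmetric inequality holds too. Hence $W'$ also follows $W$ through the second stage and belongs to the next node on its route.

*Step 3: the child is aligned.* Apply (4) and its symmetric version with $t=t_i$. Of the two pairs of $\Gamma$ obtained, take the later one. Its indices lie in
$$[e(W,t_i),e(W,t_i+\delta)]\quad\text{and}\quad[e(W',t_i),e(W',t_i+\delta)],$$
respectively. These ranges begin at the new cursors. By Lemma 4.3(i), all their points lie within $A$ of the new center. So the child is aligned.

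By induction, the home of $W[1,b]$ is aligned. At that node, $W[j_0,b]\subseteq\mathcal B(o,4A)$, and therefore $W'[j_0',b']\subseteq\mathcal B(o,5A)$. Also $W'[u(W'),j_0']\subseteq\mathcal B(o,A)$. Thus $b'<e(W',5A)$, as required. ∎

**Running time.** Arrange all sets produced by the construction, including the intermediate parts, in one refinement tree. At each trie node, the non-live windows form a leaf of this tree.

Neither a split nor the separation of non-live windows increases the sum of $\omega(\cdot)^{1+\varepsilon}$. Let $\nu(W)$ be the number of leaves containing $W$. Since nonempty sets have weight at least $1$, we get $\sum_W\nu(W)\omega(W)\le\Omega^{1+\varepsilon}$. The choice of weights then gives

$$\sum_W\nu(W)|W|\le4M\Omega^\varepsilon. \tag{5}$$

Every member of a set belongs to at least one of its parts. All occurrences of $W$ therefore lie on $\nu(W)$ root-to-leaf paths. Each such path has at most $|W|$ trie nodes, because the cursor advances. By (5), the lists have total size $O(MN^\varepsilon)$.

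Fix one such path. At each trie node we scan $W$ from $u(W)$ to $e(W,5A)$. By growing bounding boxes as $k$ increases, we obtain all the $\psi_i(W)$, and the $\chi_l(W)$ used on this path, in time linear in the scan plus $O(sh)$.

We now bound how often a point is scanned. Suppose a point $v$ is scanned at a node before index $e(W,5A)$. Then $\mathcal B(o,2A)\subseteq\mathcal B(v,7A)$. Unless the node is the last on the path, the curve from the current cursor to the next starts in $\mathcal B(o,A)$ and leaves $\mathcal B(o,2A)$. It thus has length at least $A$ inside $\mathcal B(v,7A)$. These curves are edge-disjoint, so by packedness $v$ is scanned in this way at most $7\kappa+1$ times.

Each trie node on the path also charges $O((s+d)h\log(2N))$ time to $W$ for splits. The path therefore costs $O(\kappa h|W|\log(2N))$ for $W$. One pass along the route of $W$ finds the homes of all its prefixes. Combining these bounds with (5) gives the following theorem.

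**Theorem 4.5.** *Given the windows above, one can compute in $O(\kappa hMN^\varepsilon\log(2N))$ time a collection of lists of prefixes, of total size $O(MN^\varepsilon)$, and a pointer from each prefix $P$ to one list. Here $h=O(\varepsilon^{-1}\log\log(4N))$. Every member of the list of $P$ is within Fréchet distance $O(\kappa h\delta)$ of $P$. Every prefix within distance $\delta$ of $P$ is contained in a member of that list from its own window.*

## 5 SUBTRAJECTORY CLUSTERING

It remains to build catalogs. Both constructions use the following observation. If a coupling of $Q$ and $S$ has width at most $r$ and contains $(i,j)$, then

$$\mathsf{fr}(Q[1,i],S[1,j])\le r,\qquad\mathsf{fr}(Q[i,|Q|],S[j,|S|])\le r. \tag{6}$$

### 5.1 Arbitrary trajectories

We adapt the candidates and dynamic program of [12]. Start with a whole trajectory as the current range, and let $a$ be its middle point. Make every subtrajectory of the range that begins or ends at $a$ a candidate. Then recurse on the ranges strictly before and after $a$.

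This gives $O(m\log m)$ candidates overall. Every subtrajectory $Q$ splits into two candidates at the first middle point that it contains.

Fix a scale $r$ and a trajectory $T$. Let $P$ be the sequence from a middle point to the end of its range. Define $f(i,j)$ as the least $k\le j$ such that $\mathsf{fr}(P[1,i],T[k,j])\le r$, or $\infty$ if there is none.

If $P(i)$ and $T(j)$ are more than $r$ apart, then $f(i,j)=\infty$. Otherwise,
$$f(i,j)=\min\{f(i-1,j),\,f(i,j-1),\,f(i-1,j-1)\},$$
where out-of-range terms are $\infty$, and $j$ is included in the minimum when $i=1$.

Let $L(P[1,i],r)$ contain $T[f(i,j),j]$ for every $T$ and $j$ with $f(i,j)<\infty$. Candidates ending at a middle point are handled symmetrically. Each list takes $O(m)$ time and space. Property (C1) holds with $\alpha=1$, and (C2) follows from (6) and the minimality of $f$. Theorem 3.5 now gives our general result.

**Theorem 5.1.** *Let $\mathcal T$ consist of $n\ge2$ trajectories with $m$ points in total, in a metric space whose distances can be evaluated in constant time. In $O(m^2\operatorname{polylog}m)$ time, one can compute a clustering that has cost $O(\log n)\cdot\mathrm{OPT}$ with probability at least $1-1/m$.*

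### 5.2 Candidate pathlets for packed trajectories

From now on, the trajectories are $\kappa$-packed curves in $\mathbb R^d$. We switch to the maximum norm. This changes every clustering's cost, the packedness bound, and the spread by a factor of at most $\sqrt d$. We assume $\kappa<n$, since otherwise the trivial clustering is a $\kappa$-approximation by (1).

Let $\ell_0$ be the length of the shortest edge. The *levels* are the numbers $\ell_0,2\ell_0,4\ell_0,\dots$ that do not exceed $\operatorname{diam}\mathbb X$. If there are no edges, use the single level $\ell_0=1$. There are $O(\log(2\sigma))$ levels.

For each level $\ell$, choose a uniformly shifted grid of half-open cubes of side $\ell$. A point is an *anchor* at this level if it is the last point of its trajectory or its successor lies in another cell. Two points in one cell are at distance less than $\ell$, so every point is an anchor at level $\ell_0$.

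A *forward candidate* of level $\ell$ is a subtrajectory that begins at an anchor $a$ and stays in $\mathcal B(a,2\ell)$. A *backward candidate* ends at $a$ and stays in the same ball. Candidates with different levels or directions are treated as separate copies.

**Lemma 5.2.** *The expected number of candidates of each level is $O(\kappa m)$.*

*Proof.* A candidate is determined by its direction, its anchor $a$, and its other end $v$. Fix $v$, and consider a point $a\in\mathcal B(v,2\ell)$ on the same trajectory whose outgoing edge has length $y$.

The point $a$ is an anchor with probability at most $d\min\{y,\ell\}/\ell$. Its edge has length at least $\min\{y,\ell\}$ inside $\mathcal B(v,3\ell)$. By packedness, these probabilities sum to at most $3d\kappa$. The last point of the trajectory adds at most one anchor. ∎

### 5.3 Approximate neighbor lists

Fix a level $\ell$ and a scale $r$. Put $\delta=5r$ and $\Delta=2\ell+3r$.

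Call a point *marked* if it is last on its trajectory or its outgoing edge comes within distance $r$ of a hyperplane of the level's grid. Every anchor is marked.

Partition each trajectory greedily into *blocks*. A block starts at a point $z$, its *leader*, and continues as long as the points remain in $\mathcal B(z,r)$. Consecutive leaders are thus more than $r$ apart. A block is marked if it contains a marked point.

Each marked block with leader $z$ gives two windows. Its *forward window* starts at the block's first point and runs forward. Its *backward window* starts at the block's last point and runs backward. Each continues as long as the points remain in $\mathcal B(z,\Delta)$.

**Lemma 5.3.** *For each $\ell$ and $r$, the windows have expected total size $O(\kappa m)$.*

*Proof.* Fix a point $v$. Only blocks of its own trajectory with leaders in $\mathcal B(v,\Delta)$ can have a window containing $v$. Consider such a block, other than the trajectory's last. Let $z$ be its leader, and let $y>r$ be the distance to the next leader.

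All edges leaving points of the block lie in $\mathcal B(z,y)$. The block can therefore be marked only if a grid hyperplane meets $\mathcal B(z,2y)$. This has probability at most

$$\min\{1,4dy/\ell\}\le20d\min\{y,\Delta\}/\Delta.$$

The inequality is immediate if $y\ge\Delta$. If $y<\Delta$, it follows from $\Delta\le5\ell$ when $\ell\ge r$, and from $\Delta<5y$ when $\ell<r$.

The curve from $z$ to the next leader has length at least $\min\{y,\Delta\}$ inside $\mathcal B(v,2\Delta)$. These curves are edge-disjoint. Hence the expected number of marked blocks with a window containing $v$ is at most $40d\kappa+1$. ∎

We describe the lists for forward candidates. Backward candidates are treated identically using backward windows, and their list entries are reversed at the end.

Take a fixed grid of half-open cubes of side $\delta$. For each cell in which a forward window starts, form a *group* of all forward windows starting in that cell or its $3^d-1$ neighbors. Each window belongs to at most $3^d$ groups.

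The windows of a group start within $3\delta/2$ of the cell's center $o_0$, so their leaders lie in $\mathcal B(o_0,9r)$. From each such leader to the next leader of its trajectory, the curve has length at least $r$ inside $\mathcal B(o_0,10r)$. A trajectory therefore contributes at most $10\kappa+1$ windows, and the group has size

$$N\le11\kappa n\le11n^2. \tag{7}$$

Apply Theorem 4.5 to every group.

For a subtrajectory $Y$, let $\widehat Y$ be its extension backward to the beginning of the block in which it starts. Blocks have diameter at most $2r$, so $\mathsf{fr}(Y,\widehat Y)\le2r$.

If $P$ is a forward candidate of level $\ell$, then $\widehat P$ is a prefix of the forward window of its anchor's block. Define $L(P,r)$ to be the list of $\widehat P$ in the group of the cell containing the first point of $\widehat P$.

### 5.4 Analysis

**Approximation factor.** The next lemma holds for every choice of the grid shifts.

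**Lemma 5.4.** *The candidates and lists form an $\alpha$-catalog with $\alpha=O(\kappa\varepsilon^{-1}\log\log n)$.*

*Proof.* Property (C1) follows from Theorem 4.5, inequality (7), and $\mathsf{fr}(P,\widehat P)\le2r$.

For (C2), fix a subtrajectory $Q$. If $|Q|=1$, take $\ell=\ell_0$ and $i=1$. Otherwise, take the level with $\ell\le\operatorname{diam}Q<2\ell$. The points of $Q$ do not all lie in one cell, so we can choose $i$ with $Q(i)$ and $Q(i+1)$ in different cells.

In both cases, $Q(i)$ is an anchor, and $P^-=Q[1,i]$ and $P^+=Q[i,|Q|]$ are candidates of level $\ell$. This choice does not depend on the scale.

Now suppose $\mathsf{fr}(S,Q)\le r$, and fix a coupling of width at most $r$. Let $j$ be the last index of $S$ paired with $i$. We claim that $S(j)$ is marked.

If $|Q|=1$, every point is marked. Otherwise, the next pair of the coupling is $(i+1,j')$ with $j'\in\{j,j+1\}$. The segment $Q(i)Q(i+1)$ meets a grid hyperplane. By linear interpolation, the possibly degenerate segment $S(j)S(j')$ comes within $r$ of that hyperplane. This proves the claim.

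Let $S^+=S[j,|S|]$, and let $z$ be the leader of the block of $S(j)$. By (6), every point of $S^+$ lies within $2\ell+r$ of $Q(i)$. Also $\|Q(i)-z\|\le2r$. Thus $\widehat{S^+}$ lies in $\mathcal B(z,\Delta)$ and is a prefix of the block's forward window. Moreover,

$$\mathsf{fr}\big(\widehat{P^+},\widehat{S^+}\big)\le2r+r+2r=\delta.$$

The first points of these prefixes are within $\delta$ of each other, so both windows belong to the group that defines $L(P^+,r)$. By Theorem 4.5, a member of this list from the same trajectory contains $S^+$.

The same argument for backward windows gives a member of $L(P^-,r)$ containing $S[1,j]$. ∎

**Running time.** Candidates and windows are generated by scanning from anchors and marked blocks. For each level and scale, this takes time linear in $m$ plus the number of candidates and the total size of the windows. There are $O(\log(2\sigma)\log n)$ pairs $(\ell,r)$.

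For $1/\log n\le\varepsilon\le1$, inequality (7) gives $h=\tilde O(1)$ and $N^\varepsilon=O(n^{2\varepsilon})$. By Lemmas 5.2 and 5.3 and Theorem 4.5, the catalog has expected size $\tilde O(\kappa mn^{2\varepsilon})$ and takes $\tilde O(\kappa^2mn^{2\varepsilon})$ expected time to build. Theorem 3.5 then gives

$$\text{ratio }O\!\left(\log n+\kappa\varepsilon^{-1}\log\log n\right)\quad\text{in expected time }\tilde O(\kappa^2mn^{2\varepsilon}).$$

Choosing $\varepsilon=\log\log n/\log n$ makes $n^{2\varepsilon}=\log^2n$ and proves our main result.

**Theorem 5.5.** *Let $\mathcal T$ consist of $n\ge2$ trajectories in $\mathbb R^d$, each $\kappa$-packed, with $m$ points in total, where $d$ is constant. In $\tilde O(\kappa^2m)$ expected time, one can compute a subtrajectory clustering under the discrete Fréchet distance whose cost is $O(\kappa\log n)\cdot\mathrm{OPT}$ with probability at least $1-1/m$. In particular, for constant $\kappa$, there is an $O(\log n)$-approximation algorithm running in $\tilde O(m)$ expected time.*

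## 6 CONCLUSION

For packed trajectories, we reduced the approximation ratio of subtrajectory clustering from $O(\log^2m)$ to $O(\log n)$ and the running time from near-quadratic to near-linear. For arbitrary trajectories, we obtained the same ratio in near-quadratic time.

We do not know whether a logarithmic ratio is necessary, or whether the near-linear algorithm can be derandomized. It also remains open whether packedness is needed for near-linear time. By Theorem 3.5, it would suffice to construct an $O(\log n)$-catalog for arbitrary curves in that time.
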